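# Zero Error Embeddings of the Gaussian Kernel Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features preserve the Gaussian kernel distance up to relative error $\varepsilon$, at a cost in dimension that grows as $\varepsilon$ shrinks. We show that the error vanishes when the same features are measured in a different norm. Suppose $X\subset\mathbb R^d$ is covered by $N$ balls whose radius is the bandwidth. With $O((d+\log N)/\varepsilon^2)$ features there is a norm, within a factor $1\pm\varepsilon$ of the Euclidean one, in which the feature map is an exact isometry on $X$. In particular, a ball of radius $\mathcal M$ bandwidths embeds isometrically into a normed space of dimension $O(d\log(2+\mathcal M))$, and this is optimal among all maps and all norms. Among all Gaussian scale mixtures, finitely many Fourier features give such an isometry precisely when the spectral measure has a finite fourth moment.

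## 1 Introduction

The Gaussian kernel $K(x,y)=e^{-|x-y|^2/2\sigma^2}$ is the inner product of a lifting $\phi$ of $\mathbb R^d$ into a Hilbert space. Distances between lifted points give the *kernel distance*
$$D_K(x,y)=\|\phi(x)-\phi(y)\|=\sqrt{2-2K(x,y)}.$$
Throughout, $|\cdot|$ denotes the Euclidean norm.

This geometry is infinite dimensional in a strong sense. Gram matrices of distinct points have full rank, so an exact Euclidean copy of $n$ lifted points needs $n-1$ dimensions, even if the inputs lie on a short segment. One therefore settles for an approximation. The standard one, due to Rahimi and Recht [14], draws independent $\omega_1,\dots,\omega_t\sim\mathcal N(0,\sigma^{-2}I_d)$ and sets
$$\hat\phi(x)=\frac1{\sqrt t}\big(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\big)_{i=1}^t\in(\mathbb R^2)^t .$$

The rank obstruction, however, concerns only the Euclidean norm. So we ask whether the error of $\hat\phi$ belongs to the map or to the way its output is measured. *Is there a norm $\|\cdot\|_W$ on $\mathbb R^{2t}$ such that*
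$$\|\hat\phi(x)-\hat\phi(y)\|_W=D_K(x,y)\tag{1}$$
*for all $x,y$ in a ball?* We show that there is, and that it needs fewer features than an accurate Euclidean approximation of a large ball.

### 1.1 Existing Results on Approximate and Exact Embeddings

Chen and Phillips [5] proved that $|\hat\phi(x)-\hat\phi(y)|$ is within a factor $1\pm\varepsilon$ of $D_K(x,y)$

- for all pairs among $n$ points, with high probability, when $t=O(\varepsilon^{-2}\log n)$;
- for all pairs with $|x-y|\le\mathcal M\sigma$, with probability $1-\delta$, when $t=O\big(\frac d{\varepsilon^2}\log\frac{d\mathcal M}{\varepsilon\delta}\big)$.

For large $\mathcal M$ they also showed that any such map into a Euclidean unit sphere needs $\Omega\big(\frac{d}{\varepsilon^2\log(1/\varepsilon)}\log\frac{\mathcal M}{\log(1/\varepsilon)}\big)$ dimensions. Cheng, Jiang, Wei and Wei [6] extended relative error to analytic kernels, and showed that Fourier features fail for the Laplace kernel. Recent work treats data on manifolds [7, 10]. All of these upper bounds diverge as $\varepsilon\to0$.

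Less is known about exact embeddings into finite-dimensional normed spaces; see [11] for a survey of dimension reduction with such targets. Every $n$-point metric embeds in $\ell_\infty^{n-1}$. Burago and Ivanov [2] embed compact Finsler manifolds by fitting a norm to a map, as we will, but their embeddings preserve lengths of curves and not distances between points.

The closest result to our question is negative. Le Donne, Rajala and Walsberg [9] consider a metric composed with a concave function that has infinite slope at $0$ and zero slope at infinity. They show that the result embeds isometrically in finite dimension only if the space is finite. The function $r\mapsto\sqrt{2-2e^{-r^2/2}}$ meets all their hypotheses except the infinite slope. We know of no earlier finite-dimensional isometric embedding of $D_K$, even on a segment.

### 1.2 Our Results

Let $N$ be the least number of closed balls of radius $\sigma$ that cover $X\subset\mathbb R^d$.

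In Sections 2–4 we show that $t=O(\varepsilon^{-2}(d+\log(N/\delta)))$ features give (1) on all of $X$ with probability $1-\delta$ (Theorem 7). Here $\varepsilon$ controls only how far $\|\cdot\|_W$ is from the Euclidean norm. Taking $\varepsilon=1/2$ gives zero error in dimension $O(d+\log n)$ for any $n$ points, and in dimension $O(d\log(2+\mathcal M))$ for any set of diameter $\mathcal M\sigma$.

In Section 5 we show that $\Omega(d+\log N)$ dimensions are necessary for *every* set with nonempty interior, whatever the map and the norm (Theorem 9). We also show that exactness does not extend to the kernel distance between two-point sets.

In Section 6 we determine which Gaussian scale mixtures admit an exact embedding by Fourier features (Theorem 13). The Cauchy and rational quadratic kernels do. The Matérn kernel does if and only if its smoothness satisfies $\nu>2$.

### 1.3 Implications for Kernel Geometry

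**Distance-based structures.** In the new norm, everything determined by pairwise kernel distances is unchanged. This includes nearest neighbors and their ties, minimum-cost matchings, and Vietoris–Rips filtrations. When $X$ is a ball, both the map and the norm are chosen before any data in it are seen.

**Witnesses of distance.** By duality, for every $x,y\in X$ some linear combination $f$ of the $2t$ features is $1$-Lipschitz on $(X,D_K)$ and has $f(x)-f(y)=D_K(x,y)$. The usual witnesses, multiples of $K(x,\cdot)-K(y,\cdot)$, span an infinite-dimensional space when $X$ is a ball.

**The source of the lower bound.** The bound of [5] is essentially a product of $d\log\mathcal M$ and $\varepsilon^{-2}$. The first factor is forced by the kernel distance. The second is entirely due to the Euclidean target.

## 2 Weighted Norms and Taylor Bounds

We rescale so that $\sigma=1$. Write $K(\Delta)=e^{-|\Delta|^2/2}$ and $q=1-K$, so that $D_K(x,y)^2=2q(x-y)$. Let $Y=X-X$, a symmetric set containing $0$. The letters $C,c$ denote positive absolute constants that may change between occurrences. For a number or vector $x$, put $\bar x=\min\{1,|x|\}$. We will use
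$$q(\Delta)\ge\bar\Delta^2/3\qquad\text{and}\qquad|1-e^{-s}|\ge\bar s/2\quad(s\in\mathbb R).\tag{2}$$

**The norm.** For weights $w\in[0,\infty)^t$ let
$$q_w(\Delta)=\frac1t\sum_{i=1}^tw_i\big(1-\cos\langle\omega_i,\Delta\rangle\big).$$
Let $Q$ be a target function with $Q(0)=0$; the main case is $Q=q$. We collect the weights that never overestimate $Q$, and take the largest of the resulting lengths:
$$W=\{w\in[0,1+\varepsilon]^t:\ q_w\le Q\text{ on }Y\},\qquad\|p\|_W^2=\max_{w\in W}\sum_{i=1}^tw_i|p_i|^2 .\tag{3}$$
Here $p=(p_1,\dots,p_t)\in(\mathbb R^2)^t$ and $\varepsilon\in(0,1/2]$.

**Lemma 1.** *Suppose $W$ contains the constant vector $1-\varepsilon$, and for each nonzero $\Delta_0\in Y$ it contains some $w$ with $q_w(\Delta_0)=Q(\Delta_0)$. Then $\|\cdot\|_W$ is a norm,*
$$(1-\varepsilon)|p|^2\le\|p\|_W^2\le(1+\varepsilon)|p|^2,$$
*and $\|\hat\phi(x)-\hat\phi(y)\|_W^2=2Q(x-y)$ for all $x,y\in X$.*

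*Proof.* The set $W$ is compact, and a maximum of seminorms is a seminorm. The two-sided bound is immediate, so it is a norm. For $p=\hat\phi(x)-\hat\phi(y)$ we have $\sum_iw_i|p_i|^2=2q_w(x-y)$, whose maximum over $W$ is $2Q(x-y)$. ∎

**Coordinates at a touching point.** We must therefore make $q_w$ touch $Q$ from below at a prescribed point. Fix $\Delta_0=rv$ with $r>0$ and $|v|=1$. Write each $\Delta$ as $sv+z$ with $z\perp v$, and set
$$\beta(s)=\bar s\cdot\overline{s-r}\cdot\overline{s+r},\qquad\rho(\Delta)=\beta(s)^2+\bar z^2 .$$
The gauge $\rho$ vanishes exactly at $0$ and $\pm\Delta_0$. Its form keeps our estimates uniform as $r\to0$, when these three points merge.

Let $\mathcal E$ be the space of smooth even functions on $\mathbb R^d$ that vanish at $0$. For $F\in\mathcal E$ put $f(s)=F(sv)$, and define the linear map
$$J(F)=\left(\frac{f(r)}{\bar r^2},\ \frac{f'(r)-2f(r)/r}{\bar r^3},\ \frac{\nabla_zF(\Delta_0)}{\bar r}\right)\in\mathbb R\times\mathbb R\times v^\perp .$$
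Thus $J(F)=0$ if and only if $F$ and $\nabla F$ vanish at $\Delta_0$. Finally, let
$$[F]_\Delta=\max\big\{|\partial_v^j\partial_u^lF(y)|:\ 0\le j\le6,\ 0\le l\le2,\ |u|\le1,\ |y-\Delta|\le2\big\}.$$

**Lemma 2.** *Let $F\in\mathcal E$.*

*(a) $|J(F)|\le C[F]_{\Delta_0}$.*

*(b) If $J(F)=0$, then $|F(\Delta)|\le2[F]_\Delta\,\rho(\Delta)$ for every $\Delta$.*

*Proof.* (a) This is clear for $r\ge1$. Let $r<1$ and $B=[F]_{\Delta_0}$, which then controls derivatives on the segment from $0$ to $\Delta_0$. Evenness gives $\nabla F(0)=0$ and $f'''(0)=0$. Hence $|f(r)|\le Br^2$ and $|\nabla_zF(\Delta_0)|\le Br$. The function $k(s)=sf'(s)-2f(s)$ has $k(0)=k'(0)=0$ and $|k''(s)|=|sf'''(s)|\le Bs^2$ on $[0,r]$. So $|k(r)|\le Br^4$, which bounds the middle coordinate.

(b) If $|z|\ge1$, then $\rho(\Delta)\ge1$ and we are done. Otherwise write $z=|z|u$ with $u\perp v$ and $|u|\le 1$, and let $B=[F]_\Delta$ and $f_1(s)=\partial_uF(sv)$. By Taylor's theorem,
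$$|F(\Delta)|\le|f(s)|+|z||f_1(s)|+B|z|^2/2 .$$
At each of $0,r,-r$, the function $f$ has a double zero and $f_1$ has a zero. Apply the remainder formula for Hermite interpolation, using only those of the three nodes that lie within distance $1$ of $s$. It gives $|f(s)|\le B\beta(s)^2$ and $|f_1(s)|\le B\beta(s)$, and evaluates derivatives only within distance $\sqrt2$ of $\Delta$. If there are no such nodes, then $\beta(s)=1$ and both bounds are trivial. Finally, $\beta^2+|z|\beta+|z|^2/2\le2\rho$. ∎

**Roadmap.** In Section 3 we work with expectations. We find one change of weights that lowers $q$ by at least a multiple of $\rho$ while keeping contact at $\Delta_0$, and others that adjust $J$ freely. In Section 4 the latter cancel the sampling error to first order at $\Delta_0$. By Lemma 2 the remaining error is a small multiple of $\rho$, so the former absorbs it. This pattern of exact interpolation backed by strict slack is borrowed from the dual certificates of off-the-grid sparse recovery [3, 13].

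## 3 Adjusting the Weights in Expectation

Let $\mathcal G$ be the space of finite sums $g(\omega)=\sum_jc_j\cos\langle\omega,y_j\rangle$ in which each $y_j$ is within distance $6$ of $0$ or of $\Delta_0$. Let $\|g\|$ be the least value of $\sum_j|c_j|$ over such representations, so that $|g(\omega)|\le\|g\|$. For $\omega\sim\mathcal N(0,I_d)$ define
$$Tg(\Delta)=\mathbf E\big[g(\omega)(1-\cos\langle\omega,\Delta\rangle)\big]=\sum_jc_j\Big(K(y_j)-\tfrac12K(y_j+\Delta)-\tfrac12K(y_j-\Delta)\Big).\tag{4}$$
Then $Tg\in\mathcal E$, $T1=q$, and $[Tg]_\Delta\le C\|g\|$ for all $\Delta$.

**Building blocks.** For $a\in\{0,r,-r\}$ let $\ell_a=1-e^{a-s}$. For a unit vector $u\perp v$, define the following functions of $\Delta=sv+z$:
$$\begin{aligned}
H_1&=K(\Delta-\Delta_0)\,\ell_0^2,\\
H_2&=K(\Delta-\Delta_0)\,\ell_0^2\,\ell_r\,\ell_{-r},\\
H_3&=K(\Delta-\Delta_0)\,(\ell_0\ell_r\ell_{-r})^2+K(\Delta)\,(\ell_0\ell_{-r})^2(1-e^{s-r})^2,\\
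H_u&=K(\Delta-\Delta_0)\,\ell_0\,\sinh\langle z,u\rangle .
\end{aligned}$$
For each index $*$ let $F_*(\Delta)=H_*(\Delta)+H_*(-\Delta)$. We claim that
$$F_*=Tg_*\quad\text{for some }g_*\in\mathcal G\text{ with }\|g_*\|\le C.\tag{5}$$

To see this, write $\ell_a=1-e^{a-r}e^{-(s-r)}$ wherever it multiplies $K(\Delta-\Delta_0)$, and note that $e^{a-r}\le1$. Similarly, each factor multiplying $K(\Delta)$ has the form $1-\lambda e^{\pm s}$ with $0<\lambda\le1$. Expand the products and use
$$K(\Delta-y)\,e^{\langle y',\Delta-y\rangle}=e^{|y'|^2/2}K(\Delta-y-y').$$
This gives $H_*=\sum_jc_jK(\Delta-y_j)$, with $\sum_j|c_j|\le C$ and with centers $y_j$ allowed in $\mathcal G$. Since $H_*(0)=0$, formula (4) yields (5) with $g_*=-2\sum_jc_j\cos\langle\omega,y_j\rangle$. For $H_1,H_2,H_3$ all centers lie on the line $\mathbb Rv$.

**Lemma 3.** *For every $\xi\in\mathbb R\times\mathbb R\times v^\perp$ there is $g\in\mathcal G$ with $J(Tg)=\xi$ and $\|g\|\le C_1|\xi|$, where $C_1$ is absolute. If the last component of $\xi$ is zero, then $Tg$ can be taken to be a combination of $F_1$ and $F_2$.*

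*Proof.* Write $h_k(s)=H_k(sv)$. Since $H_1\ge0$, (2) gives $F_1(\Delta_0)\ge h_1(r)\ge\bar r^2/4$.

Next, $h_2(\pm r)=0$, and
$$h_2'(r)=(1-e^{-r})^2(1-e^{-2r})\ge\bar r^3/8,\qquad h_2'(-r)=e^{-2r^2}(1-e^r)^2(1-e^{2r})<0 .$$
So $F_2(\Delta_0)=0$ and $\partial_vF_2(\Delta_0)=h_2'(r)-h_2'(-r)\ge\bar r^3/8$. Both $F_1$ and $F_2$ are even in $z$.

Finally, $F_u$ vanishes on $\mathbb Rv$, and
$$\nabla_zF_u(\Delta_0)=\big(1-e^{-r}+e^{-2r^2}(e^r-1)\big)u .$$

Together these give
$$J(F_1)=(\alpha_1,\alpha',0),\qquad J(F_2)=(0,\alpha_2,0),\qquad J(F_u)=(0,0,\alpha_3u),$$
with $\alpha_1,\alpha_2,\alpha_3\ge1/8$. Also $|\alpha'|\le C$, by Lemma 2(a) and (5). Choose $u$ along the last component of $\xi$, if it is nonzero, and solve this triangular system. ∎

**Lemma 4.** *There is $g_S\in\mathcal G$ with $\|g_S\|\le C$ such that $S=Tg_S$ satisfies $S(\Delta_0)=0$ and $S\ge\rho/5$ on $\mathbb R^d$.*

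*Proof.* The vector $J(q)$ is bounded and has last component zero. By Lemma 3 we can choose $F=q-\gamma_1F_1-\gamma_2F_2$ with $J(F)=0$ and $|\gamma_1|,|\gamma_2|\le C$. Lemma 2(b) gives $|F(sv)|\le C\beta(s)^2$.

The function $1-F$ is a combination of translates of $K$ with bounded total coefficient, centered within distance $6$ of $\{0,\pm\Delta_0\}$. So there is an absolute constant $R$ such that $F(sv)\ge1/2$ whenever $s$ is at distance at least $R$ from $\{0,\pm r\}$. For every other $s$, (2) gives $F_3(sv)\ge e^{-R^2/2}\beta(s)^2/64$.

Moreover, $F_3\ge0$ everywhere and $F_3(\Delta_0)=0$. Hence, for a large absolute constant $\Lambda$, the function $S=F+\Lambda F_3$ has $S(\Delta_0)=0$ and $S(sv)\ge\beta(s)^2/2$ for all $s$. By (5), $S=Tg_S$ with $\|g_S\|\le C$.

All the translates in $1-S$ are centered on $\mathbb Rv$, so
$$S(sv+z)=\big(1-K(z)\big)+K(z)\,S(sv).$$
This is a convex combination of $1$ and $S(sv)$, so it is at least $\beta(s)^2/2$. By (2) it is also at least $\bar z^2/3$. Thus $\rho\le5S$. ∎

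## 4 Zero Error Bounds for Bounded Sets

**Sampling error.** We need the sampled kernel to approximate $K$ together with its derivatives, a problem studied in [4, 16]. High derivatives do not concentrate uniformly with only $O(d)$ samples, because a single frequency contributes about $d^3/t$ to the sixth derivative in its own direction. Since we are free to choose weights, we discard the frequencies that are large along $v$. For a cutoff function $\chi$, let
$$\hat K_v(y)=\frac1t\sum_{i=1}^t\chi(\langle\omega_i,v\rangle)\cos\langle\omega_i,y\rangle .$$

We use Bernstein's inequality in the following form [1, Theorem 2.10]. Suppose $\mathbf E|Z|^k\le\frac{k!}2VB^{k-2}$ for all integers $k\ge2$. Then, with probability at least $1-2e^{-x}$, the mean of $t$ independent copies of $Z$ is within $\sqrt{2Vx/t}+Bx/t$ of $\mathbf EZ$.

**Lemma 5.** *For each $\eta\in(0,1)$ there is $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and the following property. If $t\ge C\eta^{-2}(d+\log(N/\delta))$, then with probability at least $1-\delta$,*
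$$|\partial_v^j\partial_u^l(\hat K_v-K)(y)|\le\eta$$
*for all $|u|,|v|\le1$, all $0\le j\le6$ and $0\le l\le2$, and all $y$ within distance $8$ of $Y+Y$. The derivatives act on the variable $y$.*

*Proof.* Let $L=d+\log(N/\delta)$. We prove the bound $C\eta$ when $t\ge L/\eta^2$; the lemma follows by rescaling $\eta$. The relevant points $y$ lie in $N^4$ balls of radius $12$. Fix one ball and a pair $(j,l)$, and let $\theta=(v,u,y)$.

*Truncation.* Put $A=\eta^{-1/8}$ and $\chi(a)=\min\{1,\max\{0,2-|a|/A\}\}$. With $a=\langle\omega,v\rangle$ and $b=\langle\omega,u\rangle$, the derivative of $\hat K_v$ is the sample mean of
$$f_\theta=\chi(a)\,a^jb^l\cos\big(\langle\omega,y\rangle+(j+l)\pi/2\big).$$
Its expectation differs from the corresponding derivative of $K$ by at most $A^{-8}\,\mathbf E|a|^{j+8}|b|^l\le C\eta$. Now set
$$f_\theta^\circ=\chi(b)f_\theta,\qquad\tau_\theta=A^6(1-\chi(b))\,b^2 .$$
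Then $|f_\theta-f^\circ_\theta|\le64\tau_\theta$, and $\mathbf E\tau_\theta\le A^{-8}\mathbf Eb^{16}\le C\eta$. So it suffices to show that the sample means of $f^\circ_\theta$ and $\tau_\theta$ are uniformly within $C\eta$ of their expectations.

*Moments.* For a second parameter $\theta'$, let $Z=\min\{A,\,1+|a|+|a'|+|b|+|b'|\}$. The function $\chi$ is $1/A$-Lipschitz, equals $1$ on $[-A,A]$, and vanishes outside $[-2A,2A]$. Therefore
$$\begin{aligned}
|f^\circ_\theta|&\le CZ^8,&|f^\circ_\theta-f^\circ_{\theta'}|&\le CZ^8\big(|a-a'|+|b-b'|+|\langle\omega,y-y'\rangle|\big),\\
\tau_\theta&\le Z^8b^2,&|\tau_\theta-\tau_{\theta'}|&\le CZ^8(|b|+|b'|)\,|b-b'| .
\end{aligned}$$
In the second line we used that $\tau_\theta$ and $\tau_{\theta'}$ vanish unless $Z=A$. For $k\ge2$ we have $Z^{8k}\le Z^{16}\eta^{2-k}$. Cauchy–Schwarz and the Gaussian moment bounds then give, for both $h=f^\circ$ and $h=\tau$,
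$$\mathbf E|h_\theta|^k\le k!\,C^k\eta^{2-k},\qquad\mathbf E|h_\theta-h_{\theta'}|^k\le k!\,C^k\eta^{2-k}|\theta-\theta'|^k .$$

*Chaining.* For each $n\ge0$ take a $2^{-n}$-net of the parameters, of size at most $e^{Cd(n+1)}$. Apply Bernstein's inequality with $x=C(n+1)L$. For $n=0$, apply it to $h_\theta$ at each net point. For $n\ge1$, apply it to $h_\theta-h_{\theta'}$ for all points of nets $n$ and $n-1$ at distance at most $3\cdot2^{-n}$.

Take a union bound over all these events, all $N^4$ balls, and all $(j,l)$. With probability at least $1-\delta$, every deviation at level $n$ is at most
$$C2^{-n}\left(\sqrt{\frac{(n+1)L}t}+\frac{(n+1)L}{\eta t}\right)\le C2^{-n}(n+1)\eta .$$
Sum these bounds along the nearest net points to $\theta$. Continuity in $\theta$ completes the proof. ∎

**Touching from below.** Say that $Q\in\mathcal E$ is *$\eta$-close to $q$* if all mixed derivatives of $Q-q$ along unit vectors, of orders $0$ through $8$, are bounded by $\eta$ on $\mathbb R^d$. Targets other than $q$ will be needed in Section 6.

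**Lemma 6.** *Suppose the conclusion of Lemma 5 holds with $\eta\le c$, and $Q$ is $\eta$-close to $q$. For every nonzero $\Delta_0\in Y$ there is $w\in[0,1+C\eta]^t$ with $q_w\le Q$ on $Y$ and $q_w(\Delta_0)=Q(\Delta_0)$.*

*Proof.* Use the notation of Sections 2 and 3 for $\Delta_0=rv$. For $g\in\mathcal G$ define
$$\hat Tg(\Delta)=\frac1t\sum_{i=1}^t\chi(\langle\omega_i,v\rangle)\,g(\omega_i)\big(1-\cos\langle\omega_i,\Delta\rangle\big).$$
This equals the right side of (4) with $\hat K_v$ in place of $K$. If $\Delta\in Y$ and $|\Delta'-\Delta|\le2$, then $y_j$ and $y_j\pm\Delta'$ are within distance $8$ of $Y+Y$. So Lemma 5 gives
$$[\hat Tg-Tg]_\Delta\le2\eta\|g\|\qquad(\Delta\in Y).\tag{6}$$

We first transfer Lemma 3 to $\hat T$. The set $\mathcal K=\{J(\hat Tg):\|g\|\le C_1\}$ is convex. By Lemma 3, Lemma 2(a) and (6), it contains a point within $C\eta\le1/2$ of each unit vector. If $p\notin\mathcal K$, separation gives a unit vector $\xi$ with
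$$\langle\xi,p\rangle\ge\sup_{p'\in\mathcal K}\langle\xi,p'\rangle\ge1/2 .$$
So $\mathcal K$ contains the open ball of radius $1/2$. By scaling, every vector $\xi$ equals $J(\hat Tg)$ for some $g$ with $\|g\|\le3C_1|\xi|$.

Let $\kappa\ge0$ satisfy $\kappa\|g_S\|\le1$; we fix its value below. Put
$$G_0=(\hat T-T)(1-\kappa g_S)+q-Q .$$
By (6), $[G_0]_\Delta\le5\eta$ on $Y$, and so $|J(G_0)|\le C\eta$. Choose $g'$ with $J(\hat Tg')=-J(G_0)$ and $\|g'\|\le C\eta$. Then $G=G_0+\hat Tg'$ lies in $\mathcal E$ and has $J(G)=0$. It also satisfies $[G]_\Delta\le C_2\eta$ on $Y$, where $C_2$ is absolute and does not depend on $\kappa$. Lemmas 2(b) and 4 give
$$|G|\le2C_2\eta\,\rho\le10C_2\eta\,S\qquad\text{on }Y.$$

Now fix $\kappa=10C_2\eta$, which is allowed when $\eta$ is small enough, and let $g=1-\kappa g_S+g'$. Then
$$\hat Tg-Q=G-\kappa S\le0\qquad\text{on }Y,$$
with equality at $\Delta_0$. Since $|g-1|\le C\eta\le1$ pointwise, the weights $w_i=\chi(\langle\omega_i,v\rangle)g(\omega_i)$ lie in $[0,1+C\eta]$. They satisfy $q_w=\hat Tg$. ∎

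**Theorem 7.** *Let $X\subset\mathbb R^d$ be covered by $N$ unit balls, and let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. If*
$$t\ge C\varepsilon^{-2}\big(d+\log(N/\delta)\big),$$
*then with probability at least $1-\delta$, formula (3) with $Q=q$ defines a norm such that*
$$\|\hat\phi(x)-\hat\phi(y)\|_W=D_K(x,y)\qquad\text{for all }x,y\in X,$$
*and $(1-\varepsilon)|p|^2\le\|p\|_W^2\le(1+\varepsilon)|p|^2$ for all $p\in\mathbb R^{2t}$.*

*On the same event, these conclusions hold for every $Q$ that is $c\varepsilon$-close to $q$, with $\sqrt{2Q(x-y)}$ in place of $D_K(x,y)$.*

*Proof.* Apply Lemma 5 with $\eta=c\varepsilon$. For small $c$, Lemma 6 supplies the touching weights required by Lemma 1. It remains to check that the constant vector $1-\varepsilon$ lies in $W$.

The all-ones weights give $q_{\mathbf 1}=1-\hat K_0$. By Lemma 5 with $v=0$ and $j=0$, the function $q_{\mathbf 1}-Q\in\mathcal E$ is bounded by $2\eta$ on $Y$, and its second derivatives along unit vectors are bounded by $2\eta$ on the unit ball. Hence $|q_{\mathbf 1}-Q|\le2\eta\bar\Delta^2$ on $Y$. In the same way $|Q-q|\le\eta\bar\Delta^2$, so (2) gives $Q\ge\bar\Delta^2/4$. Therefore $(1-\varepsilon)q_{\mathbf 1}\le(1-\varepsilon)(1+8\eta)Q\le Q$ on $Y$. ∎

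## 5 Lower Bounds for Every Norm

The dimension in Theorem 7 is matched by two standard obstructions, volume and topology. They apply even if distortion $2$ is allowed.

**Lemma 8.** *Let $h$ map $X$ into an $m$-dimensional normed space, with $D_K(x,y)\le\|h(x)-h(y)\|\le2D_K(x,y)$ for all $x,y\in X$. Then $N\le8^m$. If $X$ has nonempty interior, then also $m\ge d$.*

*Proof.* Take points of $X$ at pairwise distances greater than $1$. Their images are at pairwise distances between $0.88$ and $2.83$. The open balls of radius $0.44$ around the images are disjoint and lie in one ball of radius $3.27$, so there are at most $8^m$ points. The unit balls around a maximal such set cover $X$. The last claim follows from invariance of domain, since $h$ is continuous and injective. ∎

**Theorem 9.** *The metric space $(X,D_K)$ embeds isometrically into a finite-dimensional normed space if and only if $X\subset\mathbb R^d$ is bounded. If $X$ is bounded and has nonempty interior, the least dimension is $\Theta(d+\log N)$. For a ball of radius $\mathcal M$ it is $\Theta(d\log(2+\mathcal M))$. All implied constants are absolute.*

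*Proof.* Combine Lemma 8 with Theorem 7 for $\varepsilon=\delta=1/2$. For the ball, $\max\{1,\mathcal M\}^d\le N\le(1+2\mathcal M)^d$. ∎

**Point sets.** The kernel distance between two point sets is the distance between the means of their lifts, and it too can be sketched approximately [12]. Here exactness already fails for sets of two points.

**Proposition 10.** *Let $X$ be a segment of positive length. No map $h$ from $X$ to a finite-dimensional normed space satisfies*
$$\|h(x)+h(x')-h(y)-h(y')\|=\|\phi(x)+\phi(x')-\phi(y)-\phi(y')\|$$
*for all $x,x',y,y'\in X$.*

*Proof.* Suppose $h$ does. Fix $x\ne y$ and let $P=\phi(x)-\phi(y)$. Taking $x'=y'$ shows $\|h(x)-h(y)\|=\|P\|$, so some functional $\lambda$ of norm one has $\lambda(h(x)-h(y))=\|P\|$. For $P'=\phi(x')-\phi(y')$,
$$\|P\|+\lambda\big(h(x')-h(y')\big)\le\|P+P'\|\le\|P\|+\frac{\langle P,P'\rangle}{\|P\|}+\frac{|x'-y'|^2}{2\|P\|}.$$
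Exchanging $x'$ and $y'$ shows that $\lambda\circ h-\langle P,\phi(\cdot)\rangle/\|P\|$ has increments $O(|x'-y'|^2)$, so it is constant on $X$. Thus every function $K(x,\cdot)-K(y,\cdot)$ lies in the span of $1$ and the coordinates of $h$. This is impossible, because the functions $K(x,\cdot)$, $x\in X$, are linearly independent on $X$. ∎

## 6 Zero Error Bounds for Other Radial Kernels

By Schoenberg's theorem [15], the continuous normalized radial kernels that vanish at infinity and are positive definite in every dimension are the mixtures
$$K_\mu(\Delta)=\int e^{-b|\Delta|^2/2}\,d\mu(b),$$
where $\mu$ is a probability measure on $(0,\infty)$. Let $q_\mu=1-K_\mu$ and $D_\mu(x,y)=\sqrt{2q_\mu(x-y)}$. Then $q_\mu(\Delta)=\psi(|\Delta|^2/2)$, where $\psi(s)=\int(1-e^{-bs})\,d\mu(b)$. Put $m_k=\int b^k\,d\mu$. The spectral measure of $K_\mu$ has a finite moment of order $2k$ exactly when $m_k<\infty$.

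Although $q_\mu$ is defined as an average of rescaled copies of $q$, it is also a maximum of such copies. This is a one-node quadrature inequality of Markov–Krein type [8], which we prove directly.

**Lemma 11.** *For each $s_0>0$ there are $b_0>0$ and $\gamma\in(0,1]$ such that $\gamma(1-e^{-b_0s})\le\psi(s)$ for all $s\ge0$, with equality at $s_0$. The number $b_0$ depends continuously on $s_0$. If $m_2<\infty$, then $b_0\to m_2/m_1$ as $s_0\to0$.*

*Proof.* The function $E(y)=y/(e^y-1)$ maps $(0,\infty)$ onto $(0,1)$ and has negative derivative. The ratio $s_0\psi'(s_0)/\psi(s_0)$ is a weighted average of the values $E(bs_0)$. So it equals $E(b_0s_0)$ for a unique $b_0$, which is continuous in $s_0$. Choose $\gamma>0$ to give equality at $s_0$. Then $\mu$ and the point mass $\gamma\delta_{b_0}$ give the same integral to each of the functions $1-e^{-bs_0}$ and $be^{-bs_0}$ of $b$.

Fix $s>0$ with $s\ne s_0$. Since $E'\neq0$, we can choose $A,B$ so that
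$$P(b)=1-e^{-bs}-A(1-e^{-bs_0})-B\,be^{-bs_0}$$
has a double zero at $b_0$. Also $P(0)=0$, so $P'$ vanishes at $b_0$ and at a point of $(0,b_0)$. The function $e^{bs_0}P'(b)$ is $se^{b(s_0-s)}$ plus an affine function, so it is strictly convex. Its signs are therefore $+,-,+$, and $P\ge0$ on $[0,\infty)$. Hence
$$\psi(s)-\gamma(1-e^{-b_0s})=\int P\,d\mu-\gamma P(b_0)\ge0 .$$
Letting $s\to\infty$ gives $\gamma\le1$.

If $m_2<\infty$, then $s_0\psi'(s_0)/\psi(s_0)=1-\frac{m_2}{2m_1}s_0+o(s_0)$. Comparing this with $E(y)=1-y/2+o(y)$ gives the limit. ∎

Let $\eta_0$ be the closeness allowed by Theorem 7 when $\varepsilon=1/2$. A *minorant of bandwidth $\sigma$* is a function $\gamma Q(\Delta/\sigma)$ that is at most $q_\mu$ on $\mathbb R^d$, where $0<\gamma\le1$ and $Q$ is $\eta_0$-close to $q$.

**Lemma 12.** *If $m_2<\infty$, there is a finite set $\Sigma$, depending only on $\mu$, such that at each nonzero point $q_\mu$ agrees with some minorant whose bandwidth is in $\Sigma$.*

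*Proof.* *Large distances.* Let $\zeta(\Delta)=\zeta_0(|\Delta|/R)$, where $R\ge1$ and $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\sigma>0$ let $p=\mu\{b<\sigma^{-2}\}$, so that $(1-p)q(\Delta)\le q_\mu(\sigma\Delta)$. Define
$$Q=\zeta\,(1-p)\,q+(1-\zeta)\,q_\mu(\sigma\,\cdot).$$
Then $Q(\Delta/\sigma)\le q_\mu(\Delta)$, with equality for $|\Delta|\ge2R\sigma$. Moreover,
$$Q-q=-p\,\zeta q+(1-\zeta)K-(1-\zeta)K_\mu(\sigma\,\cdot).$$
A derivative of order $k\le8$ of $e^{-b|\Delta|^2/2}$ along unit vectors is at most $Cb^{k/2}e^{-b|\Delta|^2/4}$ in absolute value. Those of $\zeta$ are at most $C$. Choose $R$ so that the middle term contributes at most $\eta_0/2$. As $\sigma\to\infty$, we have $p\to0$, and $\int(b\sigma^2)^{k/2}e^{-b\sigma^2/4}\,d\mu\to0$ by dominated convergence. So $Q$ is $\eta_0$-close to $q$ for some $\sigma$ depending only on $\mu$.

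*Remaining distances.* For $0<|\Delta_0|\le2R\sigma$, apply Lemma 11 with $s_0=|\Delta_0|^2/2$. The resulting values $b_0$ stay in a compact subinterval of $(0,\infty)$. The function $1-e^{-b|\Delta|^2/2}$ is $\eta_0$-close to $q$ for all $b\in[1,1+c]$. So a finite geometric sequence of bandwidths covers all these values of $b_0$. ∎

**Theorem 13.** *Let $K_\mu$ be a Gaussian scale mixture.*

*(a) Suppose $m_2<\infty$, and $X\subset\mathbb R^d$ is covered by $N$ unit balls. Then $O_\mu(d+\log N)$ Fourier features, with a suitable norm, embed $(X,D_\mu)$ isometrically.*

*(b) Suppose $m_2=\infty$. Then no $C^3$ map embeds a segment of positive length, with the metric $D_\mu$, isometrically into a finite-dimensional normed space. In particular, no finite set of Fourier features does.*

*(c) Suppose $m_1=\infty$. Then no map of any kind does.*

*Proof.* (a) For each $\sigma\in\Sigma$, the set $X/\sigma$ is covered by $N(1+2/\sigma)^d$ unit balls. Apply Theorem 7 to it with $\varepsilon=\delta=1/2$, and fix a successful draw of $O_\mu(d+\log N)$ frequencies. Concatenate the resulting maps $x\mapsto\hat\phi(x/\sigma)$, omitting any bandwidth that has no minorant.

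Each minorant $\gamma Q(\cdot/\sigma)$ gives a norm $\sqrt\gamma\,\|\cdot\|_W$ on block $\sigma$, and this norm is at most $\sqrt{3/2}$ times the Euclidean norm. The supremum over all minorants with bandwidth in $\Sigma$ is therefore a norm on the direct sum of the blocks. By Lemma 12, it assigns length exactly $D_\mu(x,y)$ to the difference of the images of $x$ and $y$.

For the other two parts, parametrize the segment by arc length with $0$ in its interior, and write $D(r)=\sqrt{2\psi(r^2/2)}$.

(b) A $C^3$ isometry $h$ satisfies $h(r/2)-h(-r/2)=rh'(0)+O(r^3)$. Hence $D(r)/r=\|h'(0)\|+O(r^2)$, which means $\psi(s)/s=\|h'(0)\|^2+O(s)$. Monotone convergence gives $m_1=\|h'(0)\|^2$. So $\int s^{-2}(bs-1+e^{-bs})\,d\mu$ stays bounded as $s\to0$, and Fatou's lemma gives $m_2<\infty$.

(c) We adapt the idea of [9]. Here $D(s)/s\to\infty$ as $s\to0$. Let $h$ be an isometry with $h(0)=0$, and consider the unit vectors $e(r)=h(r)/D(r)$. For $0<s<r$ the triangle inequality gives
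$$D(r-s)\le D(r)-D(s)+D(s)\,\|e(r)-e(s)\| .$$
For fixed $r$ we have $D(r)-D(r-s)=O(s)=o(D(s))$. So $\liminf_{s\to0}\|e(r)-e(s)\|\ge1$. This produces an infinite $1/2$-separated sequence of unit vectors, which cannot exist in finite dimension. ∎

For rational quadratic kernels, including the Cauchy kernel $(1+|\Delta|^2)^{-1}$, the measure $\mu$ is a gamma distribution, so (a) applies. For the Matérn kernel, $\mu$ is inverse gamma with shape $\nu$, so $m_k<\infty$ exactly when $\nu>k$. The Laplace kernel is the case $\nu=1/2$ and falls under (c).

## 7 Discussion

**Distance from the Euclidean norm.** Theorem 7 implies that $|\hat\phi(x)-\hat\phi(y)|$ has relative error $\varepsilon$ on $X$. It therefore contains the low-dimensional upper bound of [5]. Conversely, the lower bound of [5] shows that on large balls its factor $\varepsilon^{-2}$ is optimal up to $\log(1/\varepsilon)$.

**Cost of the norm.** Our results concern dimension, and we claim no gain in running time. For $n$ points, evaluating (3) is a linear program with $t$ variables and $O(n^2+t)$ constraints. For a ball it has infinitely many constraints. We do not know whether the optimal dimension can be reached with a norm that can be evaluated in time polynomial in $d$, $\log(2+\mathcal M)$ and the number of bits of precision.

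**Rough embeddings.** Theorem 13 settles which Gaussian scale mixtures embed exactly through Fourier features, or through any $C^3$ map. It does not decide whether a less regular map can succeed when $m_1<\infty=m_2$. This range includes the Matérn kernels with $1<\nu\le2$.
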